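# A Bound Independent of Horizon and Team Size on the Suboptimality of Some Symmetric Policy in Weakly Interacting Asymmetric Teams

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

How much does a team of slightly different robots lose by using a policy that ignores which robot is which? Zinkevich and Balch (2001b) showed that an exactly symmetric Markov decision process (MDP) has a symmetric optimal policy. They also showed (2001a) that in an asymmetric MDP some symmetric policy loses, per step, at most

$$\Delta R+|R|\,\frac{\gamma\,\Delta T}{1-\gamma+\gamma\,\Delta T}.$$

Here $\Delta R$ and $\Delta T$ are the asymmetries of the reward and of the joint transition function, and $|R|$ is the range of the reward. This bound becomes trivial when the horizon $1/(1-\gamma)$ is long, or when the team is large enough to push $\Delta T$ near 1.

We prove bounds that depend on neither quantity and assume no mixing. There are $n$ robots with $d$ states each. They share a world of any size, whose transitions they do not influence. Their transition probabilities agree up to a factor $1-\Delta$. One robot can change the reward by at most $L/n$, and another robot's transition probabilities by a relative amount at most $\kappa/n$.

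- If the robots can wait in place and $2d\kappa<1$, some symmetric policy loses at most $\Delta R+2dL\Delta/(1-2d\kappa)$ per step (Theorem 1).
- Waiting is not needed if the robots' actions are unconstrained and their motion does not depend on the world. Let $p$ bound their positive transition probabilities from below, and put $K=168d^8p^{-d}$. If $\kappa\le 1/K$, the loss is at most $\Delta R+KL\Delta$ (Theorem 2).
- The factor $d$ in the first bound is necessary. The exponent of $1/p$ in the second cannot be lowered below $d-5$. Both bounds fail without a restriction on $\kappa$ (Theorem 3).

The policy is stationary and sees the whole team, though not the robots' names. Unlike the policy of Zinkevich and Balch, it may randomize. The argument has four steps:

1. From the given team (MDP I), build MDP II, in which an adversary secretly renames the robots. Some symmetric policy earns at least the optimal value of MDP II when run in MDP I.
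2. Show that a team in MDP II can shadow an optimal run of MDP I forever, with few robots out of place.
   - (a) If robots can wait, only $d$ of each robot's past moves can leave it out of place.
   - (b) Otherwise, a robot that is out of place can search for its counterpart.
3. Combine these facts to bound the loss.
4. Construct teams showing that the bounds cannot be much improved.

Bounds for approximate homomorphisms and abstractions (Ravindran & Barto, 2004; Abel et al., 2016) also grow with the horizon. Lobel and Parr (2024) show that such growth is unavoidable in the simulation lemma when errors are absolute. For relative errors, horizon-free bounds are due to O'Cinneide (1993), Solan (2003) and Chatterjee (2012). These are the closest results, but their constants grow with the number of states of the whole system, which here is $d^n$ times the size of the world.

Mean-field analyses of heterogeneous agents avoid this dependence, and they allow decentralized execution and stronger interaction. However, Mondal et al. (2022) restrict the discount factor, and the equilibrium bound of Yardim and He (2024) grows with the horizon. Zhang, Hong and Wang (2025) treat average reward, with a separate policy for each agent and an ergodicity assumption. The idea of making real agents follow simulated ones comes from Hong et al. (2023), who use it for identical bandit arms under a synchronization assumption.

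## 2 MDP I: An Asymmetric Team

**Definition 1** *A **team** is a finite MDP with discount factor $\gamma<1$, reward $R$, states $s=(w,x_1,\dots,x_n)\in\mathcal W\times\mathcal X^n$ where $|\mathcal X|=d$, and actions $a=(b,u_1,\dots,u_n)\in\mathcal A(s)$. For a state-action pair $z=(s,a)$,*

$$T(s'\mid z)=T_0(w'\mid w,b)\prod_{i=1}^n T_i(x_i'\mid z).$$

*A permutation $g$ of the robots moves $(x_i,u_i)$ to place $g(i)$, and the permutation group may act on the world's state $w$ and action $b$ as well. We require $\mathcal A(gs)=g\mathcal A(s)$ and $T_0(gw'\mid gw,gb)=T_0(w'\mid w,b)$.*

A stationary policy is **symmetric** if $\sigma(ga\mid gs)=\sigma(a\mid s)$ for all $g$. A history-dependent policy is symmetric if the same holds with $g$ applied to the entire history. The **loss** of $\sigma$ at $s$ is $(1-\gamma)(V^*(s)-V_\sigma(s))$, where $V^*$ is the optimal value over all policies.

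**Definition 2** *Put $\Delta R=\max_{g,z}(R(gz)-R(z))$. The team has **asymmetry** at most $\Delta<1$ if, for all $g,i,y,z$,*

$$T_{g(i)}(y\mid gz)\ge(1-\Delta)\,T_i(y\mid z).$$

Applying this to $g^{-1}$ gives the same inequality with the two laws exchanged.

**Definition 3** *Let $D(z,z')$ be the set of robots whose state or action differs between $z$ and $z'$, and let $h(z,z')=|D(z,z')|/n$. Call $z,z'$ **comparable** if they have the same $(w,b)$. The reward has **influence** at most $L$ if $|R(z)-R(z')|\le L\,h(z,z')$ for comparable pairs. The team has **interaction** at most $\kappa$ if, for comparable pairs, all $i\notin D(z,z')$ and all $y$,*

$$T_i(y\mid z')\ge(1-\kappa\,h(z,z'))\,T_i(y\mid z).\tag{1}$$

The reward need not be additive or concave. For example, any Lipschitz function of the empirical distribution of the robots has influence bounded independently of $n$.

## 3 MDP II: Secret Renaming

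What should a policy that cannot recognize the robots guard against? Zinkevich and Balch send all disputed probability to an absorbing bad state, where it eventually accumulates. We keep their pessimism but give the adversary less power. At each step it chooses a renaming $g$, at the same time as the team chooses its action.

Write $T_i^g(y\mid z)=T_{g(i)}(y\mid gz)$ and

$$T^g(s'\mid z)=T(gs'\mid gz)=T_0(w'\mid w,b)\prod_iT_i^g(x_i'\mid z).$$

For each fixed $g$, the laws $T_i^g$ satisfy (1).

**Lemma 1** *There are a stationary symmetric policy $sym$ and distributions $\nu_s$ on permutations with the following property. Let MDP II have reward $R^{II}(z)=\sum_g\nu_s(g)R(gz)$, transition function $T^{II}=\sum_g\nu_s(g)T^g$, and optimal value $V^{II}$. Then $V_{sym}\ge V^{II}$, where $V_{sym}$ is the value in MDP I.*

Proof: By Shapley (1953), there is a unique function $V$ such that each $V(s)$ is the value of the matrix game in which $a$ maximizes and $g$ minimizes

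$$R(gs,ga)+\gamma\sum_{s'}T^g(s'\mid s,a)V(s').$$

For a permutation $k$, substituting $ka$ for $a$ and $ks'$ for $s'$ in the game at $ks$ shows that $s\mapsto V(ks)$ has the same property. Hence $V(ks)=V(s)$, and the game at $ks$ is the game at $s$ with its rows and columns renamed.

Choose an optimal mixed action $\alpha_s$ in each game, and let $sym(\cdot\mid s)$ be the average over $k$ of $k^{-1}\alpha_{ks}$. This policy is symmetric. It is optimal in each game, because optimal mixed actions form a convex set. Playing it against the identity permutation and iterating gives $V_{sym}\ge V$.

Let $\nu_s$ be optimal for the minimizer. Then $V$ satisfies the Bellman equation of MDP II, so $V=V^{II}$. ■

It remains to play well in MDP II, and for this we may use names and memory. Fix a stationary deterministic optimal policy for MDP I. We simulate it and have the real robots imitate the simulation.

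**Definition 4** *A **shadowing** from $s$ consists of a **leader** $z_t=(s_t,a_t)$, which uses the fixed optimal policy, a **follower** $\hat z_t=(\hat s_t,\hat a_t)$, and a filtration $\mathcal F_t$ containing both histories up to $s_t$ and $\hat s_t$. We require that $s_0=\hat s_0=s$, that $z_t$ and $\hat z_t$ be comparable, and that:*

1. *given $\mathcal F_t$, the state $s_{t+1}$ has law $T(\cdot\mid z_t)$;*
2. *given $\mathcal F_t$ and $\hat a_t$, the state $\hat s_{t+1}$ has law $T^{II}(\cdot\mid\hat z_t)$.*

Let $\Lambda$ denote the leader's entire path. By condition 1, the law of $s_{t+2},s_{t+3},\dots$ given $\mathcal F_{t+1}$ depends only on $s_{t+1}$. So for every bounded $\mathcal F_{t+1}$-measurable $Z$,

$$E[Z\mid\mathcal F_t,\Lambda]=E[Z\mid\mathcal F_t,s_{t+1}].\tag{2}$$

**Lemma 2** *For any shadowing from $s$,*

$$V_{sym}(s)\ge\sum_{t\ge0}\gamma^tE\,R(\hat z_t)-\frac{\Delta R}{1-\gamma}.$$

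*In particular, if the influence is at most $L$ and $E\,h(z_t,\hat z_t)\le\theta$ for all $t$, then the loss of $sym$ at $s$ is at most $\Delta R+L\theta$.*

Proof: By condition 2 and the Bellman inequality, $V^{II}(s)\ge\sum_t\gamma^tE\,R^{II}(\hat z_t)$. Now use Lemma 1 and $R^{II}\ge R-\Delta R$. For the last claim, note that $\sum_t\gamma^tE\,R(z_t)=V^*(s)$. ■

## 4 Shadowing: Robots That Can Wait

**Definition 5** *The robots **can wait** if they have an action that leaves a robot in its current state with probability 1, and if an allowed pair $z$ remains allowed when any of its robots are given this action and placed in arbitrary states.*

This permits hard constraints, such as shared budgets, provided that a waiting robot obstructs nobody. It also permits the robots' motion to depend arbitrarily on the world.

How can waiting help? Suppose a follower robot hesitates just often enough that each of its moves is less likely than the same move of its leader. Then it need never make a wrong move. It can only be left behind, and it recovers as soon as its leader comes back.

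There is one complication. A robot that hesitates changes the laws of the others, so more of them may have to hesitate. The next lemma controls this cascade. Throughout this section the robots can wait and $2d\kappa<1$. Let $M_t$ be the set of robots whose leader and follower states agree at time $t$.

**Lemma 3** *There is a shadowing with random sets $J^{(t)}\subseteq M_t$ such that the robots in $J^{(t)}$ copy their leaders' actions and belong to $M_{t+1}$, while all other robots wait. With $H_t=1-|J^{(t)}|/n$, every robot $i$ satisfies*

$$\Pr[i\in M_t\setminus J^{(t)}\mid\mathcal F_t,s_{t+1}]\le2\Delta+2\kappa\,E[H_t\mid\mathcal F_t,s_{t+1}].$$

*If $\kappa=0$, this probability is at most $1-(1-\Delta)^2$.*

Proof: Condition on $\mathcal F_t$ and drop the index $t$. For $J\subseteq M$, let $z[J]$ be the pair with state $\hat s$ in which the world and the robots of $J$ copy the leader's actions and the rest wait. It is allowed by Definition 5.

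Draw $g$ from $\nu_{\hat s}$. Independently, draw the leader's next state $(w',y_1,\dots,y_n)$ from $T(\cdot\mid z)$. We run rounds $k=0,\dots,n$ of rejection sampling, starting from the set $J_0$ of all robots and from $q_i^{-1}=T_i(\cdot\mid z)$. Put

$$z^0=z,\quad\lambda_0=1-\Delta,\qquad z^k=z[J_k],\quad\lambda_k=1-\kappa\,\frac{|J_{k-1}\setminus J_k|}{n}\quad(k\ge1),$$

and $q_i^k=T_i^g(\cdot\mid z^k)$. In round $k$, each $i\in J_k$ independently *passes* with probability

$$\lambda_k\,q_i^k(y_i)/q_i^{k-1}(y_i).$$

The set $J_{k+1}$ consists of the robots of $J_k\cap M$ that pass.

For $i\in J_k$ we have both $\lambda_kq_i^k\le q_i^{k-1}$ and $\lambda_kq_i^{k-1}\le q_i^k$. For $k=0$ this is Definition 2. For $k\ge1$ it is (1), since $D(z^{k-1},z^k)\subseteq J_{k-1}\setminus J_k$. So the passing probability lies in $[\lambda_k^2,1]$.

We claim that, given $g$ and $J_0,\dots,J_k$, the $y_i$ with $i\in J_k$ are independent with laws $q_i^{k-1}$. This holds for $k=0$. If it holds for $k$, then these robots pass independently, each with probability exactly $\lambda_k$, and those that pass have independent $y_i$ with laws $q_i^k$. This proves the claim. It also shows that the sequence of sets is independent of $g$, because $\lambda_k$ does not involve $g$.

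If $J_k=J_{k-1}$ then $\lambda_k=1$ and the sequence stays constant. Hence $J_{n+1}=J_n$, and we call this set $J$. The follower plays $z[J]$. Its world moves to $w'$, and each $i\in J$ moves to $y_i$. Given all the sets, $g$ still has law $\nu_{\hat s}$. Given $g$ as well, the follower's next state has law $T^g(\cdot\mid z[J])$, by the claim. So we have a shadowing.

Finally, condition on the leader's next state. A robot of $M$ lies outside $J$ only if it fails some round. This has probability at most the expectation of

$$\sum_{k=0}^n(1-\lambda_k^2)\le2\Delta+2\kappa\sum_{k=1}^n\frac{|J_{k-1}\setminus J_k|}{n}=2\Delta+2\kappa H_t.$$

When $\kappa=0$, only round 0 can be failed. ■

Say that robot $i$ is **dropped** at time $t$ if $i\in M_t\setminus J^{(t)}$. A robot may be dropped any number of times, but almost all of these drops are later undone.

**Lemma 4** *Let $\theta=2d\Delta/(1-2d\kappa)$ if $\kappa>0$, and $\theta=1-(1-\Delta)^{2d}$ if $\kappa=0$. For all $i$ and $t$, almost surely,*

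$$\Pr[i\notin J^{(t)}\mid\Lambda]\le\theta.$$

Proof: Suppose $i\notin J^{(t)}$, and let $r\le t$ be the last time with $i\in M_r$. Then $i$ was dropped at time $r$, and its follower has waited in the same state ever since. The leader has not returned to that state, for otherwise the two would have agreed again.

So $r$ is the time of the leader's last visit, up to time $t$, to one of the $d$ states. There are at most $d$ such times, and $\Lambda$ determines them.

Let $m_t=\max_{r\le t}E[H_r\mid\Lambda]$. By Lemma 3, equation (2) and a union bound,

$$\Pr[i\notin J^{(t)}\mid\Lambda]\le2d(\Delta+\kappa m_t).$$

Averaging over $i$, and using that $m_t$ is nondecreasing, gives $m_t\le2d(\Delta+\kappa m_t)$. Thus $m_t\le2d\Delta/(1-2d\kappa)$. Substituting this into the display proves the bound for $\kappa>0$.

If $\kappa=0$, then at each of the at most $d$ times the robot escapes being dropped with probability at least $(1-\Delta)^2$, given $\Lambda$ and the past. Multiply these probabilities. ■

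Because this bound holds conditionally on $\Lambda$, it also applies to rewards for which one robot can matter a great deal.

**Definition 6** *The reward is **shareable** if for each $z$ there are $c_i(z)\ge0$ summing to $R(z)$ such that $R(z')\ge\sum_{i\notin D(z,z')}c_i(z)$ for every comparable $z'$.*

Examples are the sum or the maximum of nonnegative individual rewards, and the number of targets covered by at least one robot.

**Theorem 1** *Suppose the robots can wait, the asymmetry is at most $\Delta$, and the interaction is at most $\kappa<1/(2d)$. Let $\theta\le2d\Delta/(1-2d\kappa)$ be as in Lemma 4. There is a stationary symmetric policy $sym$ such that, for every state $s$:*

*(a) if the influence is at most $L$, then*

$$V_{sym}(s)\ge V^*(s)-\frac{\Delta R+L\theta}{1-\gamma};$$

*(b) if the reward is shareable, then*

$$V_{sym}(s)\ge(1-\theta)\,V^*(s)-\frac{\Delta R}{1-\gamma}.$$

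Proof: No robot of $J^{(t)}$ belongs to $D(z_t,\hat z_t)$. So Lemma 4 gives $E\,h(z_t,\hat z_t)\le\theta$. For a shareable reward it also gives $E[R(\hat z_t)\mid\Lambda]\ge(1-\theta)R(z_t)$. Apply Lemma 2. ■

## 5 Shadowing: No Waiting Action

What if a robot cannot stand still? It may then make wrong moves, and it must search for its leader. The search can succeed while the leader's moves are reversible, so we must also show that few moves are irreversible.

**Definition 7** *A team is **free** if the allowed world actions depend only on $w$, each robot may always choose any action from a common set, and (1) holds for all pairs, comparable or not.*

Throughout this section the team is free, $\kappa<1$, and every positive $T_i(y\mid z)$ is at least $p$. For each robot state $x$ and action $u$, fix a pair in which robot 1 has state $x$ and action $u$, and let $P(\cdot\mid x,u)$ be its law there. By Definition 2 and (1), every $T_i^g(\cdot\mid z)$ has the same support as $P(\cdot\mid x_i,u_i)$, and

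$$T_i^g(y\mid z)\ge(1-\Delta)(1-\kappa)\,P(y\mid x_i,u_i).\tag{3}$$

An **end component** of $P$ (de Alfaro, 1997) is a set of states, with a nonempty set of actions at each, such that these actions never lead out of the set and their possible transitions form a strongly connected graph. Maximal end components are disjoint, and every end component lies in one.

A move $(x,u)$ is **internal** if it belongs to a maximal end component, and is an **exit** otherwise. The **blocks** are the maximal end components and the remaining single states. Let $k$ be the number of blocks and $m$ the size of the largest, so that $m+k-1\le d$.

**Lemma 5** *Let $N_i$ be the total number of exits made by leader robot $i$, and put $\mu=kp^{-(k-1)}$. Then $1+N_i$ is stochastically dominated by $\mu(1+Z)$, where $Z$ is exponential with mean 1.*

Proof: We number the blocks so that every exit can lead to a block with a smaller number. Suppose some blocks are already numbered and no remaining block can come next. Then each remaining block has an exit that leads only to remaining blocks. Choose one for each, and take a closed strongly connected class of the resulting graph on blocks. These blocks, with their internal moves and the chosen exits, form an end component containing an exit. This is a contradiction.

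Internal moves do not change the block. Each exit lowers the block number with probability at least $p$, and the first block has no exits. So from any history, with probability at least $p^{k-1}$, fewer than $k$ further exits are made. Hence $\Pr[N_i\ge jk]\le\exp(-jp^{k-1})$ for every integer $j\ge0$. Thus $\lfloor N_i/k\rfloor$ is dominated by $Zp^{-(k-1)}$, and $1+N_i\le k(1+\lfloor N_i/k\rfloor)$. ■

The next lemma concerns hitting a moving target, a problem studied by Oliveira (2012) and by Sousi and Winkler (2014). We need an explicit bound that allows periodicity. We use the following extension of Wielandt's theorem (Schwarz, 1970). In a strongly connected graph with at most $m$ vertices, if $t\ge(m-1)^2+1$ and $y$ lies in the cyclic class $t$ steps after that of $x$, then some walk of exactly $t$ edges leads from $x$ to $y$.

Put $\varphi=p^m/m^3$ and $\tau=m^2\lceil4m^2/\varphi\rceil\le5m^7p^{-m}$.

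**Lemma 6** *Each maximal end component $C$ has a stationary randomized rule $\rho$, using internal moves only, with the following property. Let $y_0,\dots,y_\tau$ be any walk in the graph of $C$. A robot with law $P$ that starts in the cyclic class of $y_0$ and uses $\rho$ is at $y_t$ at some time $t\le\tau$, with probability at least $1/2$.*

Proof: Take an edge $(x,y)$ of $C$. At $x$, use an internal action that can lead to $y$. Elsewhere, use an internal action that can reduce the distance to $x$. From every state, $x$ is then reached within $m-1$ steps with probability at least $p^{m-1}$. So the mean return time to $x$ is at most $mp^{-(m-1)}$, and the edge has stationary frequency at least $p^m/m$.

Average these stationary state-action distributions over the at most $m^2$ edges. This gives a rule $\rho$ whose transition matrix $Q$ and stationary distribution $\pi$ satisfy $\pi(x)Q(x,y)\ge\varphi$ on every edge.

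For $x$ in the cyclic class of $y_t$, let $f_t(x)$ be the probability that the chain, started at $x$ at time $t$, avoids the walk at times $t,\dots,\tau$. For other $x$, put $f_t(x)=0$. Then $0\le f_t\le Qf_{t+1}$ and $f_t(y_t)=0$. In $L^2(\pi)$,

$$\delta_t:=\|f_{t+1}\|^2-\|f_t\|^2\ge\|f_{t+1}\|^2-\|Qf_{t+1}\|^2=\sum_{x,y}\pi(x)Q(x,y)\big(f_{t+1}(y)-Qf_{t+1}(x)\big)^2.$$

Hence $f_t(x)\le f_{t+1}(y)+\sqrt{\delta_t/\varphi}$ along every edge $(x,y)$.

Let $t+m^2\le\tau$. Any $x$ in the class of $y_t$ is joined to $y_{t+m^2}$ by a walk of $m^2$ edges. Summing along it and using the Cauchy-Schwarz inequality,

$$(\max f_0)^2\le(\max f_t)^2\le\frac{m^2}{\varphi}\sum_{r=t}^{t+m^2-1}\delta_r.$$

Add this over the $\lceil4m^2/\varphi\rceil$ disjoint windows of length $m^2$. Since $\sum_r\delta_r\le1$, we get $(\max f_0)^2\le1/4$. ■

**Lemma 7** *Put $K=168d^8p^{-d}$. If $\kappa\le1/K$, there is a shadowing with $E\,h(z_t,\hat z_t)\le K\Delta$ for all $t$.*

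Proof: Call a robot *matched* when its leader and follower states agree. The world and the matched robots copy the leader's actions. An unmatched robot draws its action from $\rho$ if it is in a maximal end component, and takes a fixed action otherwise.

Independently of these choices and of each other, draw $g$ from $\nu_{\hat s_t}$ and the leader's next state $(w',y_1,\dots,y_n)$. The follower's world moves to $w'$. Its robots then move independently, as follows.

- An unmatched robot moves according to $T_i^g(\cdot\mid\hat z_t)$.
- A matched robot moves to $y_i$ with probability $\min\{1,T_i^g(y_i\mid\hat z_t)/T_i(y_i\mid z_t)\}$. Otherwise it moves according to the normalized positive part of $T_i^g(\cdot\mid\hat z_t)-T_i(\cdot\mid z_t)$.

Given $\mathcal F_t$, $\hat a_t$ and $g$, the follower's next state has law $T^g(\cdot\mid\hat z_t)$, so this is a shadowing. Since $h\le1$, we may assume $K\Delta\le1$.

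Let $H_t=h(z_t,\hat z_t)$, which is the fraction of unmatched robots, and put

$$e_t=E[H_t\mid\Lambda],\qquad\eta_t=\Delta+\kappa\max_{r\le t}e_r.$$

By (2), two facts hold conditionally on $\Lambda$ and the past.

First, a matched robot becomes unmatched at step $r$ with probability at most $\Delta+\kappa H_r$. This follows from Definition 2 and (1).

Second, suppose the leader robot makes only internal moves for the next $\tau$ steps, and its follower is in the same cyclic class of the same component. Then they meet within $\tau$ steps with probability at least $1/4$. Indeed, by (3), each sequence of actions and states ending at a first meeting has at least $1-\tau(\Delta+\kappa)\ge1/2$ times the probability that it has in Lemma 6.

Suppose now that robot $i$ is unmatched at time $t$, and let $r<t$ be the last time it was matched. Let $v$ be the time of its leader's first exit in $[r,t)$, or $v=t$ if there is none.

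If $v>r$, both copies made the same internal move at time $r$. They then remain in a common cyclic class until time $v$, without meeting. Given $\Lambda$, this has probability at most $\eta_v(3/4)^{\lfloor(v-r-1)/\tau\rfloor}$. For each $v$, these bounds sum to at most $4\tau\eta_v$. The case $v=r$ contributes at most $\eta_v$.

Put $\bar\tau=4\tau+1$, and let $\xi_v$ be the fraction of leader robots that exit at time $v$. Averaging over robots,

$$e_t\le\bar\tau\Big(\eta_t+\sum_{v<t}\xi_v\eta_v\Big).\tag{4}$$

Note that $8\bar\tau\mu\le168m^7kp^{-(m+k-1)}\le K$, so $2\kappa\bar\tau\le1/(4\mu)$. The right side of (4) is nondecreasing in $t$, so it also bounds $\max_{r\le t}e_r$. Therefore

$$\eta_t\le2\Delta+\frac1{4\mu}\sum_{v<t}\xi_v\eta_v.$$

Let $\bar N=\sum_v\xi_v=\frac1n\sum_iN_i$. By induction on $t$, we have $\eta_t\le2\Delta\prod_{v<t}(1+\xi_v/4\mu)\le2\Delta e^{\bar N/4\mu}$. Then (4) gives

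$$e_t\le2\bar\tau\Delta\,(1+\bar N)\,e^{\bar N/4\mu}.$$

The right side is convex and increasing in $\bar N$. By Jensen's inequality and Lemma 5,

$$E\,H_t\le2\bar\tau\Delta\mu\,E\big[(1+Z)e^{(1+Z)/4}\big]=2\bar\tau\Delta\mu\cdot\tfrac{28}{9}e^{1/4}\le8\bar\tau\mu\Delta\le K\Delta.\quad■$$

**Theorem 2** *Suppose a free team has asymmetry at most $\Delta$ and influence at most $L$, and that its robots' positive transition probabilities are at least $p$. Put $K=168d^8p^{-d}$. If the interaction is at most $1/K$, there is a stationary symmetric policy $sym$ such that, for every state $s$,*

$$V_{sym}(s)\ge V^*(s)-\frac{\Delta R+KL\Delta}{1-\gamma}.$$

Proof: Combine Lemmas 2 and 7. ■

## 6 Lower Bounds: Hidden Settings

Could a cleverer symmetric policy do much better, perhaps by learning which robot is which? We rule this out by giving it too much to learn.

Let each non-waiting action carry a **setting** in $\{1,\dots,n\}$, on which permutations do not act. Robot $i$ moves by a *good* law when its setting is $i$, and by a *bad* law otherwise. The team is symmetric in every other respect, and it starts in a state fixed by all permutations.

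**Lemma 8** *Under any symmetric policy, the expected number of robots that use their good setting in the first $B$ steps is at most $e^{eB}$, whatever $n$ is.*

Proof: By symmetry, this expectation is unchanged if the good setting of robot $i$ is $\pi(i)$ for a uniformly random permutation $\pi$. Fix the random numbers that drive the policy and the transitions. The run is then determined by the answers to $nB$ questions, ordered by time and then by robot, which ask whether a robot has just used its good setting.

Call a positive answer *new* if it is the first for that robot. The positions of the first $j$ new answers determine all answers up to the last of them, and hence determine $j$ values of $\pi$. So $j$ or more new answers occur with probability at most

$$\binom{nB}{j}\frac{(n-j)!}{n!}\le\frac{(eB)^j}{j!}.$$

Sum over $j\ge1$. ■

A **solo problem** consists of one robot, its own world, and a reward whose range has length at most 1. The robot has a good and a bad law. These depend only on its own state and action, and each is at least $1-\Delta$ times the other. Let $V_{good}$ and $V_{bad}$ be the two optimal values from a given start.

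Form a team from $n$ copies of this problem, with settings as above. Permutations move each robot together with its world, and the reward is the average over copies. This team has asymmetry at most $\Delta$, with $\Delta R=0$, $\kappa=0$ and $L=1$.

**Lemma 9** *Fix $\gamma$. In this team $V^*\ge V_{good}$, while every symmetric policy has value at most $V_{bad}+o(1)$, uniformly over policies, as $n\to\infty$.*

Proof: A policy that uses names can give every robot its good setting. Under a symmetric policy, each copy is a bad solo problem until its robot first uses the good setting. By Lemma 8, the value is at most $V_{bad}+(e^{eB}/n+\gamma^B)/(1-\gamma)$ for every $B$. ■

**Theorem 3** *Let $\varepsilon>0$. In each case below there is a team with $\Delta R=0$ and $L=1$, and a start state, at which the claim holds for every symmetric policy $\sigma$, even a history-dependent one.*

*(a) For $d\ge3$ and $0<\Delta<1$: the robots can wait, $\kappa=0$, and the loss is at least $\frac12\tanh(\lfloor\frac{d-1}{2}\rfloor\Delta)-\varepsilon$.*

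*(b) For $d\ge3$ and $0<\Delta<1$: the robots can wait, $\kappa=0$, the reward is shareable, $V^*>0$, and $V_\sigma\le((1-\Delta)^{2d-4}+\varepsilon)V^*$.*

*(c) For $d\ge13$ and $0<p\le1/4$: the team is free, its robots' positive transition probabilities are at least $p$, $\kappa=0$, $\Delta\le126(2p)^{d-5}$, and the loss is at least $1/10$.*

*(d) For $0<\Delta<1$: the team is free with $d=2$ and $p=1/8$, the robots can wait, $\kappa=64$, and the loss is at least $1/\big(64(\lceil\log_3(1/\Delta)\rceil+3)\big)$.*

Thus Theorem 1(a) has the right order when $\kappa=0$ and $d\Delta\le1$, and the exponent $2d$ in Theorem 1(b) is right to within 4.

Proof: In each part we take $\gamma$ close to 1, and then $n$ large. The first three parts use Lemma 9.

(a) Put $j=\lfloor(d-1)/2\rfloor$. The robot starts at $j$ on the line $0,\dots,2j$, whose ends are absorbing. It earns 1 per step at $2j$, and may wait or step. A good step is fair. A bad step goes up with probability $(1-\Delta)/2$ and down otherwise. The probabilities of reaching $2j$ are $1/2$ and

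$$\Big(1+\big(\tfrac{1+\Delta}{1-\Delta}\big)^j\Big)^{-1}\le\frac1{1+e^{2j\Delta}}.$$

They differ by at least $\frac12\tanh(j\Delta)$.

(b) Use the line $0,\dots,d-1$, starting at 1, with absorbing ends and reward 1 at $d-1$. A good step goes up with probability $\eta\le1/4$ and down with probability $(1-\Delta)/4$. A bad step goes up with probability $(1-\Delta)\eta$ and down with probability $1/4$. Otherwise the robot stays where it is. Each law is at least $1-\Delta$ times the other. By the gambler's ruin formula, the ratio of the two probabilities of reaching $d-1$ tends to $(1-\Delta)^{2(d-2)}$ as $\eta\to0$.

(c) We let a long run of successes amplify a small bias, as in the coin problem of Brody and Verbin (2010). Put

$$\ell=d-5,\qquad M=\lfloor(2p)^{-\ell}/12\rfloor,\qquad\Delta=10/M.$$

Then $M\ge\max\{21,2\ell\}$ and $\Delta\le126(2p)^\ell$.

*The robot* has positions $0,\dots,\ell$ and four absorbing states $(\alpha',\beta')\in\{0,1\}^2$. From a position $r\ge1$, every action leads to $r-1$ with probability $p$, and to $\ell$ otherwise. At position 0 it may *hold* or *commit*. Holding keeps it at 0 with probability $1/2$ (good) or $(1-\Delta)/2$ (bad), and otherwise sends it to $\ell$. Committing sends it to $(\alpha',\beta')$, where $\alpha'$ is chosen and $\beta'$ is a fair bit.

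*The world* has stages $0,\dots,M$. At a stage $j<M$ it may be *reset* to 0 or *advanced*. Advancing breaks it forever with probability $c_j=2^{j-M}/M$, and otherwise leads to stage $j+1$. On arrival at stage $M$, a fair bit $\alpha$ is drawn. The world then moves to a state in which a bit $\beta$ must be chosen, after which it is absorbed in $(\alpha,\beta)$.

Once both are absorbed, the reward is $+\frac12$ if the two pairs agree and $-\frac12$ if they differ. Otherwise it is 0. The start is position $\ell$ and stage 0.

Call it a *success* if the robot is at position 0 when the world arrives at stage $M$. After a success, the robot can commit with $\alpha'=\alpha$ and the world can then choose $\beta=\beta'$. Without a success, the robot either commits before seeing $\alpha$, or cannot commit before the step at which $\beta$ is chosen. In both cases the expected reward is at most 0.

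With the good law, hold and advance while the robot is at 0, and reset otherwise. Commit only after a success. Each attempt breaks the world with probability at most $\sum_j2^{-j}c_j=2^{-M}$. It succeeds with probability at least $2^{-M}(1-1/M)$, and reaches stage $M$ without success equally often. So success eventually occurs with probability at least $0.32$, and $\lim_{\gamma\to1}(1-\gamma)V_{good}\ge0.16$.

For the bad law, put

$$G_j=\max\Big\{0,\frac{121(1-\Delta)^{M-j}-1}{120}\Big\}\quad(j\le M),\qquad G_j=1\quad(j>M).$$

Then $(1-\Delta)G_{j+1}\le G_j+1/(12M)$ for $j<M$. Also $G_j=0$ for $j\le M/2$, because $e^{-5}<1/121$. Define

$$f_j(r)=2^{j-M}(2p)^rG_{j+r}\quad(0\le r<\ell),$$

and $f_j=0$ at the robot's other states. Then $f_0\equiv0$ and $f_M(0)=1$. For every robot state and action, and every $j<M$,

$$E\,f_{j+1}(\text{next state})\le f_j(\text{current state})+c_j/12.$$

For holding at 0, this is the inequality for $G$. At positions $1,\dots,\ell-1$ the expectation equals $f_j$. At $\ell$ it follows from $(2p)^\ell\le1/(12M)$. In the remaining cases the left side is 0.

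Consider the quantity that equals $\frac1{12}+f_j$ at stage $j$, and 0 once the world is broken. Under every policy it is a nonnegative supermartingale up to arrival at stage $M$. So success has probability at most $1/12$, and $(1-\gamma)V_{bad}\le1/24$. Finally, $0.16-1/24>1/10$.

(d) There is no world. The robots have states 0 and 1, and all start at 1. Each may wait or *flip*. Let

$$e(z)=\max\{0,\tfrac12-\text{fraction in state }1\}+\text{fraction waiting},\qquad R=-e/2.$$

Put $\delta=\Delta/16$. A flipping robot lands in state 1 with probability $\frac12\pm\delta-\min\{\frac14,4e(z)\}$, with the plus sign for its good setting. Each outcome of a flip has probability at least $1/8$, and $|e(z)-e(z')|\le2h(z,z')$. This gives the stated $\Delta$, $L$ and $\kappa$.

Fix $B$ and let $n\to\infty$. If all robots flip with their good settings, then $e(z_t)=0$ for all $t<B$ with probability tending to 1. So $V^*\to0$.

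Under a symmetric policy, Lemma 8 and Hoeffding's inequality show that, with probability tending to 1, for all $t<B$,

$$e(z_{t+1})\ge\delta/2+\min\{\tfrac14,4e(z_t)\}-e(z_t).$$

The last term allows for the waiting robots. While $e(z_t)\le1/16$, this gives $e(z_{t+1})\ge3e(z_t)+\delta/2$. So among any $I=\lceil\log_3(1/\Delta)\rceil+3$ consecutive steps before $B$, one has reward below $-1/32$. Since $B$ is arbitrary, the loss is at least $1/(64I)$ when $\gamma$ is close to 1 and $n$ is large. ■

## 7 Conclusion

Zinkevich and Balch observed that the size of the asymmetries matters rather than their number, and that it is hard to tell which transitions are the important ones. For the teams of Theorems 1 and 2, the first observation survives however many robots there are and however long they run, provided that size is measured relatively. For robots that can wait, Lemma 4 also identifies the important transitions. They are each robot's last departures from the states it has visited. Without waiting, the price of symmetry can be exponentially larger in $d$.

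The assumption that the robots do not influence the world's transitions cannot simply be removed. A world that could watch a robot could store the position of the walk in Theorem 3(a), on a line as long as we please, while the robot merely tossed the coins. We do not know whether a deterministic policy, symmetric in the sense of Zinkevich and Balch, attains the same bounds. We also make no claim that $sym$ can be computed efficiently.
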